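\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Acc}{Acc}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]

\title{Exact Equilibria of Additive Adversarial Attacks and Defenses\\
for Nonlinear Decision Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker and a defender each add a vector of norm at most $\eps$ to the input of a fixed classifier. Pal and Vidal showed that the Fast Gradient Method and a smoothing defense are in Nash equilibrium if the classifier is binary and its boundary is locally linear. For other boundaries the payoff is discontinuous, and the known minimax theorems give only approximate equilibria. We prove that, for data with a density and any number of classes, an exact equilibrium with a deterministic attack exists whenever the boundary is a Lipschitz graph of any slope within distance $2\eps$ of each data point, or has tangent balls of radius larger than $\eps$ on both sides. Both thresholds are sharp. If the boundary normals stay within an angle $\theta$ of the gradient, the Fast Gradient Method is optimal up to a factor $\cos\theta$ in the budget, and this factor is best possible; $\theta=0$ gives the theorem of Pal and Vidal. For smooth boundaries and small budgets, under a nondegeneracy condition, we find an explicit exact equilibrium. Finally, we show that an optimal randomized defense can be learned from $n$ samples at the rate $O(\sqrt{\log n/n})$.
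\end{abstract}

\section{Introduction}

Small additive perturbations computed from gradients can change the prediction of a neural network \cite{goodfellow,madry}, and adding noise to the input is a standard countermeasure \cite{cohen}. To decide whether either side can still improve, Pal and Vidal \cite{pal} studied a zero-sum game in which both sides perturb the input. They proved that the Fast Gradient Method (FGM) and a smoothing distribution adapted to the classifier are best responses to each other. Their proof needs the boundary to be a hyperplane near each data point, because then one attack is best against all defenses at once. They named curved boundaries as the first open direction. How far can the boundary bend before an equilibrium ceases to exist? How much does FGM lose? Which attack replaces it, and does either player need randomness?

The most general result we know that applies to this game is the minimax theorem of Meunier et al.\ \cite{meunier}. It gives approximate equilibria in which both players randomize. It gives an exact equilibrium if the loss is also lower semicontinuous in the defender's action, and the $0/1$ loss of the additive game is not. We show that this obstruction is real, and we give geometric conditions that remove it. Our contributions are the following.

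\begin{enumerate}[leftmargin=*]
\item We prove that an exact Nash equilibrium with a deterministic attack exists under a condition that we call \emph{one-sidedness} (Theorem~\ref{th:exact}). It covers Lipschitz boundaries of any slope, boundaries with tangent balls of radius $\tau>\eps$, and, for every $\eps$, generic binary two-layer ReLU networks no wider than the input dimension. At infinite slope, or at $\tau=\eps$, an equilibrium can fail to exist.

\item We determine the worst-case loss of FGM. On boundaries that tilt by at most $\theta$, it dominates all attacks of budget $\eps\cos\theta$, and $\cos\theta$ cannot be increased (Theorem~\ref{th:fgm}). The case $\theta=0$ is the main theorem of \cite{pal}.

\item We give an explicit exact equilibrium for smooth curved boundaries. The attacker steps along the boundary normal computed at the \emph{defended} point (Theorem~\ref{th:pure} and Corollary~\ref{cor:small}).

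\item We give a one-pass procedure whose output approaches the equilibrium accuracy at the rate $O(\sqrt{\log n/n})$ (Theorem~\ref{th:learn}). This is the rate of \cite{pal}, now for nonlinear boundaries and in comparison with all randomized defenses.
\end{enumerate}

Section~\ref{sec:setup} defines the game and the boundary models. Section~\ref{sec:opt} states the equilibrium results. Sections~\ref{sec:approx} and~\ref{sec:gen} describe and analyze the learning procedure, and Section~\ref{sec:concl} discusses related work. Proofs not given in the text are in the appendix.

\section{The Additive Game with a Nonlinear Classifier}\label{sec:setup}

All norms are Euclidean. We write $B(z,r)$ and $B^\circ(z,r)$ for closed and open balls, and put $V=B(0,\eps)$ with $\eps>0$. The data are a random pair $(X,Y)\in\R^m\times\{1,\dots,K\}$. \emph{Throughout, $X$ has a Lebesgue density $p$.} The classifier is given by disjoint open decision regions $C_1,\dots,C_K$. For continuous scores $f_1,\dots,f_K$ these are $C_y=\{M_y>0\}$, where $M_y=f_y-\max_{k\ne y}f_k$. Thus ties count as errors, as in \cite{meunier}. A binary classifier $f$ has regions $C_1=\{f>0\}$ and $C_2=\{f<0\}$. The label $Y$ may be the true label or, as in \cite{pal}, the label predicted at $X$.

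An \emph{attack} is a Borel kernel $\alpha(\cdot\mid x,y)$ on $V$. It is deterministic if it is given by a map $a(x,y)\in V$. A \emph{defense} is a probability measure $\mu\in\PP(V)$. It is deterministic if $\mu=\delta_v$. Draw $A\sim\alpha(\cdot\mid X,Y)$ and, independently of $(X,Y,A)$, draw $D\sim\mu$. The accuracy is
\[
\Acc(\alpha,\mu)=\Pr[X+A+D\in C_Y].
\]
The defender's utility is $2\Acc-1$ and the attacker's is its negative. So $(\alpha^*,\mu^*)$ is a \emph{Nash equilibrium} if
\[
\Acc(\alpha^*,\mu)\le\Acc(\alpha^*,\mu^*)\le\Acc(\alpha,\mu^*)\qquad\text{for all }\alpha,\mu .
\]
This is the game of \cite{pal}, scored with the classifier itself in place of its linearization. The two scores agree when their locally linear model holds.

The accuracy that $\mu$ guarantees against attacks of budget $r$ is $\Phi_r(\mu)$, where
\[
g_{\mu,y}(z)=\mu\{d: z+d\in C_y\},\qquad
G^r_\mu(x,y)=\min_{\|a\|\le r}g_{\mu,y}(x+a),\qquad
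\Phi_r(\mu)=\E\, G^r_\mu(X,Y).
\]
The function $g_{\mu,y}$ is lower semicontinuous by Fatou's lemma. Hence the minimum is attained, is lower semicontinuous in $x$, and has a Borel minimizer \cite[Prop.~7.33]{bertsekas}. In particular $\Phi_\eps(\mu)=\min_\alpha\Acc(\alpha,\mu)$. It follows that $\Phi_\eps$ is concave and that \emph{the defense in any Nash equilibrium maximizes $\Phi_\eps$}. We also write
\[
\phi_r(v)=\Phi_r(\delta_v)=\Pr[B(X+v,r)\subset C_Y],\qquad
\Val=\sup_{\mu\in\PP(V)}\Phi_\eps(\mu),\qquad
\Det(r)=\sup_{v\in V}\phi_r(v).
\]
The defender's budget is always $\eps$. The smoothing defense of \cite{pal} is the uniform distribution on the maximizers of $\phi_\eps$.

We use two quantitative boundary models. The first allows corners, and the second bounds curvature.

\begin{definition}[\bf Flat boundaries]\label{def:flat}
Let $\theta\in[0,\pi/2]$. The game is \emph{$\theta$-flat} if there is a Borel field of unit vectors $u(x,y)$ such that, for almost every $(x,y)$ under the data distribution and all $z,z'\in B(x,2\eps)$,
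\[
z\notin C_y\ \text{ and }\ \ip{z-z'}{u(x,y)}\ge\|z-z'\|\sin\theta\quad\Longrightarrow\quad z'\notin C_y .
\]
\end{definition}

This holds if, in $B(x,2\eps)$, the region $C_y$ lies above a graph with Lipschitz constant $\tan\theta$, where $u$ points up. It also holds if $M_y$ is Lipschitz and its gradients in that ball stay within angle $\theta$ of $u$ (Appendix~\ref{app:models}). When $u=\nabla M_y(x)/\|\nabla M_y(x)\|$, the attack $a_u=-\eps u$ is FGM. The locally linear model of \cite{pal} is $0$-flat with this $u$.

\begin{definition}[\bf Round boundaries]\label{def:round}
Let $\tau>0$. The game is \emph{$\tau$-round} if for every $y$ and $b\in\partial C_y$ there is a unit vector $N_y(b)$ such that $B^\circ(b+\tau N_y(b),\tau)\subset C_y$ and $B^\circ(b-\tau N_y(b),\tau)\cap C_y=\emptyset$.
\end{definition}

If $\dist(z,\partial C_y)<\tau$, we let $N_y(z)$ be the normal at a boundary point nearest to $z$. It is well defined and continuous there (Appendix~\ref{app:models}). For all other $z$, let $N_y(z)$ be a fixed unit vector.

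\section{Optimal Attacks and Defenses Beyond Local Linearity}\label{sec:opt}

We first show that the defender has an optimal strategy (Lemma~\ref{lem:defense}) and that the attacker has a deterministic one (Lemma~\ref{lem:attack}). These two facts give the main result, Theorem~\ref{th:exact}. We then turn to explicit strategies. The existence proof uses only the following property.

\begin{definition}[\bf One-sidedness]\label{def:one}
The game is \emph{one-sided} if, for almost every $(x,y)$ under the data distribution and every $z\in B^\circ(x,\eps)$, there is a vector $u$ with the following property. Each $b\in\partial C_y\cap B(z,\eps)$ satisfies $b-tu\notin\overline{C_y}$ for all sufficiently small $t>0$. How small $t$ must be may depend on $b$.
\end{definition}

In words, the attacker can break all the ties that the defender can produce from $z$ by moving in a single direction.

\begin{lemma}[\bf Examples of one-sided games]\label{lem:examples}
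The game is one-sided in each of these cases.
\begin{enumerate}[label=(\roman*),nosep]
\item It is $\theta$-flat for some $\theta<\pi/2$.
\item It is $\tau$-round for some $\tau>\eps$.
\item The classifier is $f(z)=c_0+\sum_i c_i\max\{0,\ip{w_i}{z}+t_i\}$, with $c_0\ne0$ and linearly independent $w_i$.
\item The scores are $f_y(z)=\ip{w_y}{z}+t_y$, with affinely independent $w_1,\dots,w_K$.
\end{enumerate}
\end{lemma}

The difficulty for the defender is that a limit of good defenses may put mass on ties, so that the guaranteed accuracy drops in the limit. One-sidedness and the density of $X$ together exclude this.

\begin{lemma}[\bf An optimal defense exists]\label{lem:defense}
In a one-sided game, $\Phi_\eps(\mu)$ is unchanged, for every $\mu$, if each $C_y$ is replaced by its closure. Consequently $\Phi_\eps$ is weakly upper semicontinuous and attains its maximum on $\PP(V)$, and $\phi_\eps$ attains its maximum on $V$.
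\end{lemma}

The next lemma holds for every classifier. It adds one observation to the duality of \cite{meunier}: an attack matters only through the law of $(X+A,Y)$, and this law can be produced by a transport map.

\begin{lemma}[\bf A deterministic optimal attack exists]\label{lem:attack}
There is a deterministic attack $a^*$ such that $\Acc(a^*,\mu)\le\Val$ for all $\mu\in\PP(V)$.
\end{lemma}

\begin{theorem}[\bf Exact Nash equilibrium, with sharp thresholds]\label{th:exact}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item Every one-sided game has a Nash equilibrium $(a^*,\mu^*)$ in which the attack is deterministic. In particular, this holds for $\theta$-flat games with $\theta<\pi/2$ and for $\tau$-round games with $\tau>\eps$.
\item For all $m\ge2$ and $\eps>0$, there is a binary game that is both $\pi/2$-flat and $\eps$-round and has no Nash equilibrium, even in randomized strategies.
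\end{enumerate}
\end{theorem}

For (a), take a maximizer $\mu^*$ from Lemma~\ref{lem:defense} and $a^*$ from Lemma~\ref{lem:attack}. Then
\[
\Acc(a^*,\mu)\le\Val=\Phi_\eps(\mu^*)\le\Acc(\alpha,\mu^*)\qquad\text{for all }\alpha,\mu,
\]
and setting $\alpha=a^*$, $\mu=\mu^*$ shows that $\Val=\Acc(a^*,\mu^*)$. The example in (b) is the two-neuron ReLU network $f(z)=\eps-|z_1|$; see Appendix~\ref{app:none}.

\myparagraph{The loss of FGM}
Once the boundary bends, the best attack depends on the defense. However, a step along $u$ still beats every attack with a slightly smaller budget, including attacks that see the defender's draw.

\begin{lemma}[\bf FGM dominates all attacks of budget $\eps\cos\theta$]\label{lem:dom}
In a $\theta$-flat game, for almost every $(x,y)$ and every $v\in V$,
\[
x+v-\eps u(x,y)\in C_y\quad\Longrightarrow\quad B(x+v,\eps\cos\theta)\subset C_y .
\]
\end{lemma}

\begin{theorem}[\bf FGM and smoothing are optimal up to the factor $\cos\theta$]\label{th:fgm}\leavevmode
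\begin{enumerate}[label=(\alph*),nosep]
\item Let the game be $\theta$-flat with $\theta<\pi/2$, and let $\mu_0$ be any distribution on the maximizers of $\phi_\eps$. For all $\alpha$ and $\mu$,
\[
\Acc(\alpha,\mu_0)\ge\Det(\eps),\qquad \Acc(a_u,\mu)\le\Det(\eps\cos\theta).
\]
Hence $\Det(\eps)\le\Val\le\Det(\eps\cos\theta)$. A player who deviates from $(a_u,\mu_0)$ gains at most $\Delta=\Det(\eps\cos\theta)-\Det(\eps)$ in accuracy.
\item For all $\theta\in(0,\pi/2)$ and $\delta\in(0,1)$, there is a $\theta$-flat binary game in some dimension $m$, with $a_u$ equal to FGM, such that
\[
\Val\ge1-\delta\qquad\text{and}\qquad\Det\bigl(\eps(\cos\theta+\delta)\bigr)\le\delta .
\]
So $\cos\theta$ cannot be replaced by a larger number in (a) or in Lemma~\ref{lem:dom}.
\end{enumerate}
\end{theorem}

At $\theta=0$ we have $\Delta=0$, which is Theorem~1 of \cite{pal}. For a fixed $C^1$ density with integrable gradient, Lemma~\ref{lem:shell} below gives $\Delta=O(\theta^2)$.

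\myparagraph{An explicit equilibrium}
On smooth boundaries the remaining error can often be removed. For $v\in V$, define the \emph{anticipating attack}
\[
a_v(x,y)=-\eps N_y(x+v).
\]
It is a best response to $\delta_v$. The next lemma shows that its loss against another shift $v'$ is only quadratic in $\|v'-v\|$.

\begin{lemma}[\bf Second-order stability of the normal attack]\label{lem:second}
Let the game be $\tau$-round with $\tau\ge6\eps$. Let $\|z-z^*\|\le2\eps$ and put $r=\eps(1-4\|z-z^*\|^2/\tau^2)$. If $z-\eps N_y(z^*)\in C_y$, then $B(z,r)\subset C_y$.
\end{lemma}

\begin{theorem}[\bf (Anticipating attack, best shift) form a Nash equilibrium]\label{th:pure}
Let the game be $\tau$-round with $\tau\ge6\eps$. Suppose that $v^*\in V$ and $\rho,\lambda\ge0$ satisfy
\begin{equation}\label{eq:hyp}
\phi_r(v)\le\phi_\eps(v)+\rho(\eps-r),\qquad
\phi_\eps(v)\le\phi_\eps(v^*)-\lambda\|v-v^*\|^2
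\end{equation}
for all $v\in V$ and $r\in[\eps/2,\eps]$. If $\lambda\ge4\rho\eps/\tau^2$, then $(a_{v^*},\delta_{v^*})$ is an exact Nash equilibrium.
\end{theorem}

For small budgets, the hypotheses follow from the nonvanishing of a single vector.

\begin{corollary}[\bf Smooth boundaries and small budgets]\label{cor:small}
Let $\R^m$ be the disjoint union of $C_1$, $C_2$ and their common boundary $S$, a compact $C^2$ hypersurface. Let $Y$ be the predicted label, let $p\in C^2(\R^m)$, and let $\xi=\int_S\nabla p$, integrated with respect to surface area.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\xi\ne0$, then for all sufficiently small $\eps$ the function $\phi_\eps$ has a unique maximizer $v^*=\eps\xi/\|\xi\|+O(\eps^2)$, and $(a_{v^*},\delta_{v^*})$ is an exact Nash equilibrium.
\item The condition $\xi\neq0$ cannot be dropped. If $m\ge2$, $S$ is the unit sphere and $p$ is a positive constant near $S$, then $\Val>\Det(\eps)$ for all sufficiently small $\eps$.
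\end{enumerate}
\end{corollary}

\myparagraph{Implications}
\begin{enumerate}[leftmargin=*]
\item \emph{Only the defender needs randomness.} The attacker can always play deterministically. So can the defender in the linear model \cite{pal}. In contrast, for any $\theta>0$, Theorem~\ref{th:fgm}(b) gives a $\theta$-flat game in which no deterministic defense guarantees more than $1\%$ accuracy, while the equilibrium defense guarantees $99\%$.

\item \emph{FGM is a provable attack on nonlinear networks.} If the gradients near each data point have cosine at least $0.99$ with the gradient at that point, then against every defense FGM does at least as well as any attack of budget $0.99\eps$.

\item \emph{An exact equilibrium requires a different attack.} Suppose that $S$ is a sphere, $m\ge2$ and $p>0$ in Corollary~\ref{cor:small}(a). The smoothing defense is then $\delta_{v^*}$, and FGM is not a best response to it (Appendix~\ref{app:pure}). So the pair of \cite{pal} does not remain an exact equilibrium on curved boundaries.
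\end{enumerate}

\section{Approximating the Equilibrium Defense from Samples}\label{sec:approx}

By Theorem~\ref{th:fgm}(b), it is no longer enough to fit one shift to a training set. We must fit a distribution of shifts. Two lemmas reduce this task to a finite set of shifts. The first controls the dependence on the attack budget, uniformly over classifiers and defenses.

\begin{lemma}[\bf Continuity in the budget]\label{lem:shell}
For every nonempty closed $F\subset\R^m$ and $r>0$, the set $\{x:\dist(x,F)=r\}$ is Lebesgue null. If $p\in C^1(\R^m)$ and $J=\int\|\nabla p\|<\infty$, then for every classifier, every $\mu$ and $0<r\le\eps$,
\[
\Phi_r(\mu)-\Phi_\eps(\mu)\le K(\eps-r)\,(m/r+J).
\]
\end{lemma}

In the rest of this section and in the next, assume that the game is $\theta$-flat with $\theta<\pi/2$, that $p\in C^1(\R^m)$ and that $J<\infty$. Given the sample size $n$, put
\[
\Lambda=K(2m+\eps J),\qquad \eta=\frac{\eps\cos\theta}{\Lambda\sqrt n}.
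\]
Let $V_\eta$ be a maximal $\eta$-separated subset of $V$. Every point of $V$ is within $\eta$ of $V_\eta$, and comparing volumes gives $|V_\eta|\le(3\eps/\eta)^m$.

\begin{lemma}[\bf Rounding the defense]\label{lem:round}
Some $\nu\in\PP(V_\eta)$ satisfies $\Phi_\eps(\nu)\ge\Val-1/\sqrt n$.
\end{lemma}

We search $\PP(V_\eta)$ by multiplicative weights. Let $(X_i,Y_i)$, $1\le i\le n$, be independent samples. Let $\beta=\sqrt{8\log|V_\eta|/n}$ and let $\mu_1$ be uniform on $V_\eta$. For $i=1,\dots,n$:
\begin{enumerate}[nosep]
\item Attack the current defense on the $i$th sample. That is, using only the samples seen so far, find $a_i\in V$ with $g_{\mu_i,Y_i}(X_i+a_i)\le G^\eps_{\mu_i}(X_i,Y_i)+\kappa$. Here $\kappa\ge0$ is the error of the attack routine.
\item Put $c_i(v)=\mathbf 1[X_i+a_i+v\in C_{Y_i}]$ and $\mu_{i+1}(v)\propto\mu_i(v)e^{\beta c_i(v)}$.
\end{enumerate}
The output is $\widehat\mu_n=\frac1n\sum_{i=1}^n\mu_i$. Since $V_\eta$ is exponentially large in $m$, we claim sample efficiency only.

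\section{Generalization of the Learned Defense}\label{sec:gen}

\myparagraph{Two standard facts}
Write $\ip{\mu}{c}=\sum_v\mu(v)c(v)$. For every sequence of functions $c_i:V_\eta\to[0,1]$ and every $\nu\in\PP(V_\eta)$, the above update satisfies \cite[Thm.~2.2]{cbl}
\begin{equation}\label{eq:regret}
\sum_{i=1}^n\ip{\nu-\mu_i}{c_i}\le\sqrt{\tfrac n2\log|V_\eta|}.
\end{equation}
Next, consider $n$ martingale differences, each lying in an interval of length $2$ that is determined by the past. By the Azuma--Hoeffding inequality, their sum is at most $\sqrt{2n\log(1/\delta)}$ with probability at least $1-\delta$.

\begin{theorem}[\bf Generalization bound]\label{th:learn}
Under the assumptions of Section~\ref{sec:approx}, with probability at least $1-\delta$,
\[
\Phi_\eps(\widehat\mu_n)\ \ge\ \Val-\kappa-\sqrt{\frac{m\log(3\Lambda\sqrt n/\cos\theta)}{2n}}-\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt n}.
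\]
\end{theorem}

\begin{proof}
Take $\nu$ from Lemma~\ref{lem:round} and put $H_i=G^\eps_{\mu_i}(X_i,Y_i)-G^\eps_\nu(X_i,Y_i)\in[-1,1]$. We have $G^\eps_{\mu_i}(X_i,Y_i)\ge\ip{\mu_i}{c_i}-\kappa$ by the choice of $a_i$, and $G^\eps_\nu(X_i,Y_i)\le\ip{\nu}{c_i}$ because $a_i\in V$. So \eqref{eq:regret} gives
\[
\frac1n\sum_i H_i\ge-\kappa-\sqrt{\log|V_\eta|/(2n)}.
\]
The defense $\mu_i$ depends only on the first $i-1$ samples. Given these samples, $H_i$ therefore has mean $\Phi_\eps(\mu_i)-\Phi_\eps(\nu)$. By concavity and Azuma--Hoeffding, with probability at least $1-\delta$,
\[
\Phi_\eps(\widehat\mu_n)\ge\frac1n\sum_i\Phi_\eps(\mu_i)\ge\Phi_\eps(\nu)+\frac1n\sum_iH_i-\sqrt{2\log(1/\delta)/n}.
\]
Now use Lemma~\ref{lem:round} and the bound on $|V_\eta|$.
\end{proof}

The shape of the boundary enters only through $\log(1/\cos\theta)$. In particular, the bound does not involve the width or depth of the network.

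\section{Conclusion, Related Work and Open Directions}\label{sec:concl}

The additive game has an exact equilibrium far beyond the locally linear case, up to sharp limits on slope and on the radius of tangent balls. FGM remains optimal up to the factor $\cos\theta$, and on smooth boundaries a corrected attack often gives an explicit equilibrium.

The game, the function $\phi_\eps$ and the defense supported on its maximizers are due to Pal and Vidal \cite{pal}. The closest later work is that of Meunier et al.\ \cite{meunier}, on which Xie et al.\ \cite{xie} build. Their theorem already shows that our game has a value and an optimal \emph{randomized} attack, and the first step in our proof of Lemma~\ref{lem:attack} reproves this. To our knowledge, the existence of an optimal defense, the resulting exact equilibrium and the sharp thresholds are new. Theorem~\ref{th:exact}(b) shows that the infimum in their theorem can fail to be attained for a compact family of classifiers and data with a density. That discontinuous games can lack equilibria is classical \cite{sionwolfe}.

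Other equilibrium results give the defender a different strategy set. Pydi and Jog \cite{pydi} obtain a pure equilibrium when the defender may choose any measurable binary classifier; see also \cite{bungert}. Zhang et al.\ \cite{zhang} characterize the gain from randomization for unrestricted multiclass classifiers and countably supported data. Pinot et al.\ \cite{pinot} rule out pure equilibria against a penalized attacker. Bose et al.\ \cite{bose} and Balcan et al.\ \cite{balcan} work with surrogate losses. These results do not cover a defender who is scored by the $0/1$ loss and is restricted to translates of one classifier.

Our boundary models have precedents. Roundness is a form of Federer's reach \cite{federer}, and Fawzi et al.\ \cite{fawzi} measured the curvature of decision boundaries by inscribed balls. Andriushchenko and Flammarion \cite{andr} related gradient alignment to the quality of one-step attacks. Conical boundaries, similar to the one in Theorem~\ref{th:fgm}(b), were used in \cite{ettedgui} to study smoothing certificates.

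Several of our tools are borrowed. The transport theorem is due to Champion, De Pascale and Juutinen \cite{cdj}. The null-set statement in Lemma~\ref{lem:shell} is classical, and \cite{pydi} used it to compare definitions of adversarial risk. The quantitative statement is a variant of Jog's reverse isoperimetric inequalities \cite{jog}. Theorem~\ref{th:learn} combines our rounding lemma with online-to-batch conversion \cite{ccg}. Regret minimization was applied to robust learning in \cite{feige}.

Three questions remain open. One-sidedness is sufficient for existence, and we do not have a necessary and sufficient condition. In general we do not have a formula for the equilibrium of Theorem~\ref{th:exact}. Finally, we do not know for which networks the equilibrium defense can be approximated in time polynomial in $m$.

\section*{Broader Impact}

These results are theoretical. They indicate when a one-step attack is a reliable test of a noise-based defense, and how much randomization can add. They concern only bounded additive $\ell_2$ perturbations of a fixed classifier, and give no guarantee under other threat models.

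\appendix

\section{The Boundary Models and Proof of Lemma~\ref{lem:examples}}\label{app:models}

\myparagraph{Aligned gradients imply flatness}
Suppose that $M_y$ is Lipschitz on $B(x,2\eps)$ and that $\ip{\nabla M_y}{u}\ge\|\nabla M_y\|\cos\theta$ almost everywhere there. If $\ip{w}{u}\ge\|w\|\sin\theta$, then $w$ is within angle $\pi/2-\theta$ of $u$, so $\ip{\nabla M_y}{w}\ge0$ almost everywhere. Thus $M_y$ is nondecreasing along almost every chord in direction $w$, and by continuity along every such chord. Taking $w=z-z'$ gives $M_y(z')\le M_y(z)$, which implies the condition of Definition~\ref{def:flat}.

\myparagraph{Geometry of round boundaries}
The following facts are standard; we prove them to fix the constants. Fix $y$ and drop it from the notation. Let $s(z)=\dist(z,\R^m\setminus C)-\dist(z,C)$. This function is $1$-Lipschitz, and $C=\{s>0\}$. (If $\partial C$ is empty, then $s=\pm\infty$ and Lemmas~\ref{lem:examples}(ii) and~\ref{lem:second} are trivial for this $y$.) The tangent balls show that
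\begin{equation}\label{eq:ray}
s(b+tN(b))=t\qquad\text{for } b\in\partial C,\ |t|\le\tau .
\end{equation}
Let $b$ be a boundary point nearest to $z$. If $z\neq b$, the ball $B^\circ(z,\|z-b\|)$ lies on one side of $\partial C$. It is disjoint from the tangent ball at $b$ on the other side, and $b$ lies on both spheres. The two balls are therefore tangent at $b$, and $z=b+s(z)N(b)$.

Now let $|s(z)|,|s(z')|\le\sigma<\tau$, and let $N,N'$ be normals at boundary points nearest to $z,z'$. Put $\ell=\tau-\sigma$ and $k=s(z)-s(z')$. Apply \eqref{eq:ray} and the Lipschitz property to the pairs $(z+\ell N,z'-\ell N')$ and $(z'+\ell N',z-\ell N)$. This gives
\[
\|\ell(N+N')\pm(z-z')\|\ge|2\ell\pm k| .
\]
Adding the squares yields $\ell^2\|N+N'\|^2+\|z-z'\|^2\ge4\ell^2$, that is,
\begin{equation}\label{eq:lip}
\|N-N'\|\le\frac{\|z-z'\|}{\tau-\sigma}.
\end{equation}
In particular $N(z)$ is well defined and continuous on $\{|s|<\tau\}$.

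\begin{proof}[Proof of Lemma~\ref{lem:examples}]
(i) Take $u=u(x,y)$. A point $b$ as in Definition~\ref{def:one} lies in $B^\circ(x,2\eps)$, and $b\notin C_y$ because $C_y$ is open. By flatness, the open set
\[
\{z'\in B^\circ(x,2\eps):\ip{b-z'}{u}>\|b-z'\|\sin\theta\}
\]
misses $C_y$, and hence misses $\overline{C_y}$. Since $\sin\theta<1$, it contains $b-tu$ for small $t>0$.

(ii) We may assume that $B(z,\eps)$ meets $\partial C$. Let $b_0$ be a boundary point nearest to $z$, and take $u=N(b_0)$. Write $z=b_0+\sigma e$ with $e=\pm u$ and $0\le\sigma\le\eps$. Let $b\in\partial C\cap B(z,\eps)$ and $w=b-z$, so that $\|w\|<\tau$. The point $b$ is not in the open tangent ball with center $b_0+\tau e$. Hence $\|w-(\tau-\sigma)e\|^2\ge\tau^2>\|w\|^2$, which gives $2\ip{w}{e}<\tau-\sigma$. Therefore
\[
\|b-b_0\|^2=\|w+\sigma e\|^2<\tau^2+\sigma(\tau-\sigma)+\sigma^2<2\tau^2 .
\]
Applying \eqref{eq:lip} to the boundary points $b,b_0$ gives $\|N(b)-u\|^2<2$, so $\ip{N(b)}{u}>0$. For small $t>0$, the point $b-tu$ thus lies in $B^\circ(b-\tau N(b),\tau)$, which misses $\overline C$.

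(iii) Discard the units with $c_i=0$, and choose $u$ with $\ip{w_i}{u}=\sgn c_i$ for all $i$. At a boundary point $b$ we have $f(b)=0\ne c_0$, so some unit has $\ip{w_i}{b}+t_i>0$. Along $b-tu$ every term of $f$ is nonincreasing, and this term is strictly decreasing for small $t$. So $f(b-tu)<0$ and $b-tu\notin\overline{C_1}$. For $C_2$ use $-u$.

(iv) Choose $u$ with $\ip{w_y-w_k}{u}=1$ for all $k\ne y$. Then $M_y(b-tu)=-t$ for $b\in\partial C_y$.
\end{proof}

\section{Proof of Lemma~\ref{lem:defense}}

We use the null-set statement of Lemma~\ref{lem:shell}. Its proof in Appendix~\ref{app:shell} is independent of the other results. Define
\[
\bar g_{\mu,y}(z)=\mu\{d:z+d\in\overline{C_y}\},\quad
\bar G_\mu(x,y)=\inf_{\|a\|\le\eps}\bar g_{\mu,y}(x+a),\quad
G^\circ_\mu(x,y)=\inf_{\|a\|<\eps}g_{\mu,y}(x+a).
\]
The function $\bar G_\mu$ is upper semicontinuous in $x$, hence Borel, and $G^\eps_\mu\le\bar G_\mu$. We show that, for each fixed $\mu$, almost surely $\bar G_\mu\le G^\circ_\mu=G^\eps_\mu$.

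\emph{Step 1: breaking ties.} Fix $(x,y)$ as in Definition~\ref{def:one}, a point $z\in B^\circ(x,\eps)$, and the corresponding $u$. Let $d\in V$ satisfy $z+d\notin C_y$. Then $z+d$ lies either in the open complement of $\overline{C_y}$ or in $\partial C_y\cap B(z,\eps)$. In both cases $z+d-tu\notin\overline{C_y}$ for small $t>0$. Hence
\[
\limsup_{k\to\infty}\mathbf 1[z-u/k+d\in\overline{C_y}]\le\mathbf 1[z+d\in C_y]\qquad\text{for all }d\in V.
\]
By the reverse Fatou lemma, $\limsup_k\bar g_{\mu,y}(z-u/k)\le g_{\mu,y}(z)$. Since $z-u/k\in B(x,\eps)$ for large $k$, we get $\bar G_\mu(x,y)\le g_{\mu,y}(z)$. Taking the infimum over $z$ gives $\bar G_\mu(x,y)\le G^\circ_\mu(x,y)$.

\emph{Step 2: open and closed budgets agree almost surely.} Clearly $G^\eps_\mu\le G^\circ_\mu$. Suppose that $G^\eps_\mu(x,y)<q<G^\circ_\mu(x,y)$ for a rational $q$. The closed set $F_{y,q}=\{g_{\mu,y}\le q\}$ then meets $B(x,\eps)$ and misses $B^\circ(x,\eps)$. So $\dist(x,F_{y,q})=\eps$. Such points $x$ lie in a countable union of Lebesgue null sets, and $X$ has a density.

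\emph{Step 3: compactness.} We have shown that $\Phi_\eps(\mu)=\E\,\bar G_\mu(X,Y)$ for every $\mu$. The mass of a closed set is weakly upper semicontinuous in $\mu$. So is $\bar G_\mu(x,y)$ for each $(x,y)$, being an infimum of such functions. If $\mu_k\to\mu$ weakly, the reverse Fatou lemma therefore gives $\limsup_k\Phi_\eps(\mu_k)\le\Phi_\eps(\mu)$. The space $\PP(V)$ is compact and metrizable, and $v\mapsto\delta_v$ is continuous. Both maxima are thus attained. \qed

\section{Proof of Lemma~\ref{lem:attack}}

We use two published results.
\begin{itemize}[leftmargin=*]
\item \emph{Minimax \cite{fan}.} Let $\Gamma$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal M$ be a convex set. If $W:\Gamma\times\mathcal M\to\R$ is affine in each variable and lower semicontinuous in the first, then $\min_\Gamma\sup_{\mathcal M}W=\sup_{\mathcal M}\min_\Gamma W$.
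\item \emph{Transport maps \cite{cdj}.} Let $P_0,P_1$ be compactly supported probability measures on $\R^m$, with $P_0$ absolutely continuous. Then their $\infty$-Wasserstein distance is attained by a map. In particular, if some coupling of $P_0$ and $P_1$ is concentrated on $\{\|x-z\|\le\eps\}$, then some Borel map $T$ pushes $P_0$ to $P_1$ and satisfies $\|T(x)-x\|\le\eps$ for $P_0$-almost every $x$.
\end{itemize}

Let $\Gamma$ be the set of laws of $(X,Y,A)$ on $\R^m\times\{1,\dots,K\}\times V$ with the given law of $(X,Y)$. By disintegration, these are exactly the laws produced by attacks. The set $\Gamma$ is convex, tight and weakly closed, hence weakly compact. The accuracy
\[
W(\gamma,\mu)=\int g_{\mu,y}(x+a)\,d\gamma(x,y,a)
\]
is affine in each variable. It is lower semicontinuous in $\gamma$ because the integrand is bounded and lower semicontinuous. Since $\min_\gamma W(\gamma,\mu)=\Phi_\eps(\mu)$, the minimax theorem gives $\gamma^*\in\Gamma$ with $W(\gamma^*,\mu)\le\Val$ for all $\mu$.

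Let $(X,Y,A)\sim\gamma^*$, and partition $\R^m$ into half-open unit cubes $Q$. Condition on an event $\{X\in Q,\,Y=y\}$ of positive probability. The conditional laws of $X$ and $X+A$ have compact support and are coupled within distance $\eps$, and the first is absolutely continuous. Let $T_{Q,y}$ be the resulting transport map. Put $a^*(x,y)=T_{Q,y}(x)-x$ for $x\in Q$, and put $a^*=0$ on the set of probability zero where this is undefined or lies outside $V$. Then $(X+a^*(X,Y),Y)$ has the same law as $(X+A,Y)$. Hence $\Acc(a^*,\mu)=W(\gamma^*,\mu)\le\Val$ for every $\mu$. \qed

\section{Proof of Theorem~\ref{th:exact}(b)}\label{app:none}

By scaling, take $\eps=1$. Let $f(z)=1-|z_1|$ and let $X$ be uniform on $(-1,1)^m$. Let $Y=1$, which is the predicted label. The game is $1$-round. It is $\pi/2$-flat with $u=e_2$, since $f$ is constant along $e_2$. Only first coordinates affect the payoff, so we regard $x$, $a$ and $d$ as numbers, with $a,d\in[-1,1]$. It suffices to show that $\Phi_1$ has no maximizer.

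The attacks $a=1$ and $a=-1$ give
\begin{equation}\label{eq:half}
G^1_\mu(x,1)\le\min\bigl\{\mu\{d<-x\},\ \mu\{d>-x\}\bigr\}\le\tfrac12 .
\end{equation}
Let $0<t<1$ and $\mu=\frac12(\delta_{-t}+\delta_t)$. If $|x|<t$, then $|x+a|<1+t$ for every attack, so at least one of $x+a\pm t$ lies in $(-1,1)$. Thus $\Phi_1(\mu)\ge t/2$, and $\Val=\frac12$.

Suppose that $\Phi_1(\mu)=\frac12$. By \eqref{eq:half}, $\mu\{d<t\}=\mu\{d>t\}=\frac12$ for almost every $t\in(-1,1)$. Letting $t\to\pm1$ shows that $\mu=\frac12(\delta_{-1}+\delta_1)$. But the attack $a=-x$ then gives $x+a+d=\pm1\notin C_1$. So $\Phi_1(\mu)=0$, a contradiction. \qed

\section{Proofs of Lemma~\ref{lem:dom} and Theorem~\ref{th:fgm}}

For a unit vector $u$ and $t>0$, we have
\begin{equation}\label{eq:cone}
\|w-tu\|\le t\cos\theta\quad\Longrightarrow\quad\ip{w}{u}\ge\|w\|\sin\theta .
\end{equation}
Indeed, squaring the hypothesis gives $2t\ip{w}{u}\ge\|w\|^2+t^2\sin^2\theta\ge2t\|w\|\sin\theta$.

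\begin{proof}[Proof of Lemma~\ref{lem:dom}]
Suppose that $z=x+v+a\notin C_y$ with $\|a\|\le\eps\cos\theta$, and put $z'=x+v-\eps u$. Both points lie in $B(x,2\eps)$. Also $w=z-z'=a+\eps u$ satisfies \eqref{eq:cone} with $t=\eps$. Flatness gives $z'\notin C_y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fgm}(a)]
Maximizers of $\phi_\eps$ exist by Lemmas~\ref{lem:examples} and~\ref{lem:defense}. Every attack satisfies $\Acc(\alpha,\delta_v)\ge\phi_\eps(v)$, and averaging over $\mu_0$ gives the first inequality. Lemma~\ref{lem:dom} gives $\Acc(a_u,\delta_v)\le\phi_{\eps\cos\theta}(v)$, and averaging over $\mu$ gives the second. Both $\Val$ and $\Acc(a_u,\mu_0)$ therefore lie in $[\Det(\eps),\Det(\eps\cos\theta)]$, which proves the remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fgm}(b)]
We place the data above $m$ truncated cones with orthogonal axes. Take $\eps=1$ and put
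\[
L=\tan\theta,\quad h=\cos^2\theta,\quad w=\sin\theta\cos\theta,\quad
\gamma=\frac{\delta}{6(1+L)},\quad m\ge\frac4{\delta\gamma^2}.
\]
Note that $h+Lw=1$, that $h^2+w^2=\cos^2\theta$, and that $1/m\le1/\sqrt m\le\gamma$. Let $P_j$ be the orthogonal projection onto $e_j^\perp$, and let $o_j=20je_1$ for $j=1,\dots,m$. On the disjoint balls $B(o_j,5)$ define
\[
f(o_j+z)=z_j+L\max\{0,\|P_jz\|-(1-w)\},
\]
and extend $f$ continuously to $\R^m$. Let
\[
X=o_I+(h+\delta/2)e_I+Z,
\]
where $I$ is uniform on $\{1,\dots,m\}$ and $Z$ is independent and uniform on $B(0,\gamma)$. Then $f(X)>0$, and we set $Y=1$.

\emph{Flatness.} We have $B(X,2)\subset B(o_I,5)$, where $\nabla f$ is almost everywhere within angle $\theta$ of $e_I$. So the game is $\theta$-flat with $u=e_I$. Since $\gamma<1-w$, we have $\nabla f(X)=e_I$, and $a_u$ is FGM.

\emph{A good randomized defense.} Let $D$ be uniform on $\{\pm m^{-1/2}\}^m$. Fix $I=j$, a value of $Z$, and any $a\in V$. The vector $q=P_j(Z+a)$ has norm at most $2$, so $\E\ip{q}{D}^2\le4/m$. By Chebyshev's inequality, $\ip{q}{D}\ge-\gamma$ with probability at least $1-\delta$. On this event
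\[
\|q+P_jD\|^2\ge1-1/m-2\gamma\ge1-3\gamma,
\]
and hence $\|q+P_jD\|\ge1-3\gamma$. The $j$th coordinate of $X+a+D-o_j$ is at least $h+\delta/2-1-2\gamma$. Therefore
\[
f(X+a+D)\ge h+\delta/2-1-2\gamma+L(w-3\gamma)=\delta/2-(2+3L)\gamma=\gamma>0 .
\]
This proves $\Val\ge1-\delta$.

\emph{All deterministic defenses fail.} Fix $v\in V$. At most $\gamma^{-2}$ indices have $|v_j|>\gamma$, so $\Pr[|v_I|>\gamma]\le\delta/4$. Suppose that $I=j$ and $|v_j|\le\gamma$. Then $X+v-o_j$ is within $\delta/2+2\gamma\le\delta$ of $he_j+P_jv$. The latter point is within $\sqrt{h^2+w^2}=\cos\theta$ of the disc $\{z:z_j=0,\ \|P_jz\|\le1-w\}$, on which $f(o_j+\cdot)$ vanishes. So $B(X+v,\cos\theta+\delta)\not\subset C_1$. This proves $\phi_{\cos\theta+\delta}(v)\le\delta$.
\end{proof}

\section{Proofs of Lemma~\ref{lem:second}, Theorem~\ref{th:pure} and Corollary~\ref{cor:small}}\label{app:pure}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
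We use the notation of Appendix~\ref{app:models}. Note that $r\in[\eps/2,\eps]$. Suppose that $B(z,r)\not\subset C$, so that $s:=s(z)\le r$. We show that $z-\eps N^*\notin C$, where $N^*=N(z^*)$.

If $s\le-\eps$, this follows from the Lipschitz property of the signed distance. Otherwise $|s|\le\eps$ and $|s(z^*)|\le3\eps\le\tau/2$. With $N=N(z)$, \eqref{eq:lip} gives $\|N-N^*\|\le2\|z-z^*\|/\tau$. Hence
\[
k:=\eps-s\ge\eps-r\ge\eps\|N-N^*\|^2 .
\]
The exterior tangent ball at the boundary point nearest to $z$ has center $c=z-(\tau+s)N$, and
\begin{align*}
\|z-\eps N^*-c\|^2&=(\tau+s-\eps)^2+(\tau+s)\,\eps\|N-N^*\|^2\\
&\le(\tau-k)^2+(\tau+s)k=\tau^2-k(\tau-\eps)\le\tau^2 .
\end{align*}
Since $C$ is open and misses $B^\circ(c,\tau)$, it also misses $B(c,\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pure}]
Let $v\in V$ and $r=\eps(1-4\|v-v^*\|^2/\tau^2)$. Apply Lemma~\ref{lem:second} with $z=X+v$ and $z^*=X+v^*$, and then use \eqref{eq:hyp}. For every attack $\alpha$ we get
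\[
\Acc(a_{v^*},\delta_v)\le\phi_r(v)\le\phi_\eps(v)+\frac{4\rho\eps}{\tau^2}\|v-v^*\|^2\le\phi_\eps(v^*)\le\Acc(\alpha,\delta_{v^*}).
\]
Taking $v=v^*$ and $\alpha=a_{v^*}$ shows that $\phi_\eps(v^*)=\Acc(a_{v^*},\delta_{v^*})$. Averaging over $v\sim\mu$ gives the equilibrium inequalities.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:small}]
By the tubular neighborhood theorem, there is $\tau>0$ such that the game is $\tau$-round and $(b,t)\mapsto b+tN_1(b)$ is a $C^1$ diffeomorphism from $S\times(-\tau,\tau)$ onto $\{\dist(\cdot,S)<\tau\}$. Its Jacobian is $1+O(|t|)$. Let $\eps\le\tau/6$ and $T_r=\{\dist(\cdot,S)\le r\}$. All implied constants depend only on $S$ and $p$.

For $v\in V$, the ball $B(X+v,\eps)$ contains $X$, and $X\in C_Y$ almost surely. So this ball lies in $C_Y$ exactly when it misses $S$. Therefore
\begin{equation}\label{eq:tube}
\phi_\eps(v)=1-\int_{T_\eps}p(z-v)\,dz .
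\end{equation}

(a) We have $\phi_r(v)-\phi_\eps(v)\le\Pr[X+v\in T_\eps\setminus T_r]\le\rho(\eps-r)$, with $\rho$ independent of $\eps$. Differentiating \eqref{eq:tube} gives, uniformly on $V$,
\[
\nabla\phi_\eps(v)=\int_{T_\eps}\nabla p(z-v)\,dz=2\eps\xi+O(\eps^2),\qquad\nabla^2\phi_\eps(v)=O(\eps).
\]
For small $\eps$ the gradient has norm at least $\eps\|\xi\|$ on $V$. So any maximizer $v^*$ has norm $\eps$ and satisfies $\nabla\phi_\eps(v^*)=cv^*$ with $c\ge\|\xi\|$. This gives $v^*=\eps\xi/\|\xi\|+O(\eps^2)$. For $v\in V$ we have $\ip{v^*}{v-v^*}\le-\frac12\|v-v^*\|^2$. By Taylor's theorem,
\[
\phi_\eps(v)-\phi_\eps(v^*)\le-\bigl(\tfrac12\|\xi\|-O(\eps)\bigr)\|v-v^*\|^2 .
\]
For small $\eps$, then, \eqref{eq:hyp} holds with $\lambda=\|\xi\|/4\ge4\rho\eps/\tau^2$. The maximizer is unique, and Theorem~\ref{th:pure} applies.

(b) Let $C_1$ be the open unit ball. Take $\eps\le1/6$ so small that $p$ is constant on $T_{2\eps}$. By \eqref{eq:tube}, $\phi_\eps$ is constant on $V$. Let $\mu$ be uniform on the sphere $\partial V$. We always have
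\begin{equation}\label{eq:strict}
G^\eps_\mu(x,y)\ge\mu\{d:B(x+d,\eps)\subset C_y\},
\end{equation}
and the right side has expectation $\int\phi_\eps\,d\mu=\Det(\eps)$. It suffices to show that \eqref{eq:strict} is strict when $1-2\eps<\|x\|<1$ and $y=1$, an event of positive probability.

For such $x$, the set $H=\{d\in\partial V:\|x+d\|\ge1-\eps\}$ is a spherical cap whose interior and complement are both nonempty. Its rim thus has at least two points. If equality held in \eqref{eq:strict}, a minimizing $a$ would satisfy $\|x+a+d\|\ge1$ for $\mu$-almost every $d\in H$, and by continuity for all $d\in H$. At a rim point $\|x+d\|=1-\eps$, which forces $a=\eps(x+d)/(1-\eps)$. This cannot hold for two different $d$.
\end{proof}

\myparagraph{FGM is not a best response on a sphere}
Let $f(z)=1-\|z\|^2$, with $m\ge2$, $p>0$, $\eps\le1/6$ and predicted labels. Fix $v\in V\setminus\{0\}$. Choose $x_0$, not a multiple of $v$, with $\|x_0+v\|=1-\eps$. The strict triangle inequality gives $\|x_0\|<1$ and $\|x_0+v+\eps x_0/\|x_0\|\,\|<1$. So FGM fails against $\delta_v$ at all $x$ near $x_0$. The attack $a_v$ succeeds at those nearby $x$ that have $\|x+v\|>1-\eps$, and these form a set of positive probability. By Lemma~\ref{lem:second} with $z=z^*$, it also succeeds wherever FGM does. Hence $a_v$ is strictly better than FGM against $\delta_v$.

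\section{Proofs of Lemmas~\ref{lem:shell} and~\ref{lem:round}}\label{app:shell}

\begin{proof}[Proof of Lemma~\ref{lem:shell}]
Let $p$ be any $C^1$ density with $J<\infty$. We claim that, for nonempty closed $F$ and $0<r<r'$,
\begin{equation}\label{eq:shell}
\int_{\{r<\dist(x,F)<r'\}}p(x)\,dx\le(r'-r)(m/r+J).
\end{equation}
Suppose first that $F$ is finite. The Voronoi cell of $c\in F$ is convex. So the ray from $c$ in a unit direction $\omega$ meets it in an initial segment, of length $\ell\in(0,\infty]$, on which $\dist(c+s\omega,F)=s$. Put $h(s)=p(c+s\omega)$. For $r<s<\ell$,
\[
s^{m-1}h(s)=\frac1s\int_0^s\bigl(mt^{m-1}h(t)+t^mh'(t)\bigr)\,dt
\le\int_0^\ell\Bigl(\frac mr h(t)+|h'(t)|\Bigr)t^{m-1}\,dt .
\]
Integrate over $s\in(r,r')\cap(0,\ell)$, then over $\omega$, and sum over the cells. This gives \eqref{eq:shell}. For general $F$, take increasing finite sets $F_k\subset F$ with dense union. Then $\dist(\cdot,F_k)\to\dist(\cdot,F)$ pointwise, and Fatou's lemma gives \eqref{eq:shell}.

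Apply \eqref{eq:shell} to a Gaussian density and to intervals shrinking to a given positive radius. This proves the null-set statement.

For the second statement, let $F_{y,q}=\{g_{\mu,y}\le q\}$, a closed set. Then $G^r_\mu(x,y)\le q$ exactly when $\dist(x,F_{y,q})\le r$, where the distance to the empty set is infinite. So
\begin{align*}
\Phi_r(\mu)-\Phi_\eps(\mu)&=\int_0^1\Pr\bigl[G^\eps_\mu(X,Y)\le q<G^r_\mu(X,Y)\bigr]\,dq\\
&\le\sum_{y=1}^K\int_0^1\Pr\bigl[r<\dist(X,F_{y,q})\le\eps\bigr]\,dq .
\end{align*}
By \eqref{eq:shell} and the null-set statement, each probability is at most $(\eps-r)(m/r+J)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\mu^*$ maximize $\Phi_\eps$. Let $\pi:V\to V_\eta$ be a Borel map with $\|\pi(d)-d\|\le\eta$, and let $\nu$ be the image of $\mu^*$ under $\pi$. Put $t=\eta/\cos\theta=\eps/(\Lambda\sqrt n)\le\eps/2$.

Fix $(x,y)$ as in Definition~\ref{def:flat}, and let $u=u(x,y)$. Let $\|a\|\le\eps-t$ and $d\in V$. The points $z=x+a+\pi(d)$ and $z'=x+a-tu+d$ lie in $B(x,2\eps)$, and $\|(z-z')-tu\|\le t\cos\theta$. By \eqref{eq:cone} and flatness, $z'\in C_y$ implies $z\in C_y$. Integrating over $d\sim\mu^*$ gives
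\[
g_{\nu,y}(x+a)\ge g_{\mu^*,y}(x+a-tu)\ge G^\eps_{\mu^*}(x,y).
\]
Hence $\Phi_{\eps-t}(\nu)\ge\Val$. By Lemma~\ref{lem:shell},
\[
\Phi_\eps(\nu)\ge\Val-Kt(2m/\eps+J)=\Val-\Lambda t/\eps=\Val-1/\sqrt n .\qedhere
\]
\end{proof}

\end{document}
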